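\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\law}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\hb}{\widehat{\beta}_{\alpha}}
\begin{document}

\title{\textbf{The level of robust Wald-type tests in Poisson regression with heavy-tailed random design}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wald-type tests built on the minimum density power divergence estimator are meant to keep their level when the classical Wald test loses it. We show that in Poisson regression the reverse can happen, with a correct model and no outliers. Let $\alpha$ be the tuning parameter, and suppose that one random covariate gives the conditional mean a Pareto tail of index $\tau$. The classical test is asymptotically exact for every $\tau$. The robust statistic for the coefficient of that covariate has its chi-square limit if and only if $\tau>1-\alpha/2$. For $1-\alpha<\tau<1-\alpha/2$ the estimator is asymptotically a signed power of a normal variable, and every smooth true null hypothesis is rejected with probability tending to one. For still heavier tails the statistic is tight again, but its tail is at least polynomial. We settle both boundary cases, and show that using the observed curvature of the loss makes the test of this coefficient exact or conservative whenever $\tau\geq1-\alpha$.
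\end{abstract}

\section{Introduction}

A robust procedure is judged by what it gains under contamination and by what it costs when the model is right. The cost is usually reported as a small loss of efficiency, and the level of a robust test under the pure model is taken for granted. In this paper we examine that level for count data whose means vary over many orders of magnitude.

Robust inference in generalized linear models has a large literature; see Cantoni and Ronchetti (2001) and Valdora and Yohai (2026). Ghosh and Basu (2016) applied the minimum density power divergence estimator (MDPDE) of Basu et al.\ (1998) to such models with fixed design, and Jana et al.\ (2025) studied its breakdown point. Basu et al.\ (2018) treated random designs and proposed a family of Wald-type tests, with Poisson regression as their main example. One reason they give for treating the design as random is that a covariate may be heavy tailed. Their limit theory, however, presupposes that the expected curvature of the loss is finite. We ask how heavy the tail can be before their tests lose their level, and what happens beyond that point.

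Let $(Y_i,X_i)$, $1\leq i\leq n$, be independent copies of $(Y,X)$, with $X\in\R^k$. Given $X$, the response has mass function $f(y,X^T\beta_0)$, where $f(y,s)=\exp(ys-e^s)/y!$. For $0<\alpha\leq1$ put
\[
\rho(y,s)=A(s)-\frac1\alpha f^{\alpha}(y,s),\qquad A(s)=\frac1{1+\alpha}\sum_{y\geq0}f^{1+\alpha}(y,s).
\]
The MDPDE $\hb$ is a global minimizer of $\sum_i\rho(Y_i,X_i^T\beta)$ over $\R^k$. Write $\psi=\partial_s\rho$ and $\psi'=\partial_s^2\rho$. Under $f(\cdot,s)$ the variable $\psi(Y,s)$ is centred. We denote its variance by $\sigma^2(s)$ and put
\[
j(s)=\E\psi'(Y,s)=\sum_y(y-e^s)^2f^{1+\alpha}(y,s).
\]
The usual asymptotic covariance of $\hb$ is $J_\alpha^{-1}K_\alpha J_\alpha^{-1}$, with $J_\alpha=\E[j(X^T\beta_0)XX^T]$ and $K_\alpha=\E[\sigma^2(X^T\beta_0)XX^T]$. As the law of $X$ is unknown, it is replaced by the empirical law, which gives
\[
\widehat J=\sum_ij(X_i^T\hb)X_iX_i^T,\quad
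\widehat K=\sum_i\sigma^2(X_i^T\hb)X_iX_i^T,\quad
\widehat\Sigma=\widehat J^{-1}\widehat K\widehat J^{-1}.
\]
For $H_0:m(\beta)=0$, where $M=\partial m^T/\partial\beta$ is a continuous $k\times r$ matrix of rank $r$, the Wald-type statistic is
\begin{equation}\label{W}
W_n=m(\hb)^T\big[M(\hb)^T\widehat\Sigma M(\hb)\big]^{-1}m(\hb).
\end{equation}
We work throughout under the following assumption on $U=X^T\beta_0$.

\medskip\noindent\textbf{(H)} $X=(Z^T,X_k)^T$, where $Z$ is bounded and has first coordinate $1$, and $\beta_{0k}\neq0$. The variable $U$ is bounded below. For some $\tau>0$, the measures $e^{\tau u}P(U>u,\,Z\in\cdot\,)$ converge weakly as $u\to\infty$ to a finite measure $\nu$, with $\int zz^Td\nu$ positive definite.
\medskip

Thus the mean $e^U$ has a Pareto tail of index $\tau$, although $X$ has moments of every order. The standard example is regression on the logarithm of a Pareto size variable.

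Our purpose is to describe the null behaviour of $W_n$ for all $(\alpha,\tau)$. For the hypothesis $\beta_k=\beta_{0k}$ we find four regimes:
\[
\begin{array}{ll}
\tau>1-\alpha/2: & W_n\law\chi_1^2,\\
\tau=1-\alpha/2: & W_n\law\tau^{-4}\chi_1^2,\\[2pt]
1-\alpha\leq\tau<1-\alpha/2: & W_n\to\infty\text{ in probability},\\[2pt]
\tau<1-\alpha: & W_n\text{ is tight, with a tail that is at least polynomial.}
\end{array}
\]
In the interior of the third regime the divergence affects every smooth hypothesis, including the absence of an effect of a randomized binary treatment. There $K_\alpha$ is finite and $J_\alpha$ is infinite. The noise in the small counts moves the fit many standard deviations away from the largest counts, so the estimator discards them as outliers. The matrix $\widehat J$ still credits them with their full curvature, and the reported standard errors are far too small.

The closest work known to us concerns M-estimation with infinite-variance regressors (Davis et al., 1992; Davis and Wu, 1997), where Ling (2005) restored a standard Wald test by weighting. In those linear models both factors of the sandwich are multiples of $\E XX^T$. They diverge together, so the range in which only the curvature is infinite does not occur. Egger et al.\ (2026) study Poisson pseudo-likelihood in the opposite situation, with heavy-tailed scores and a convergent Hessian. Lerasle and Roche (2026) give finite-sample bounds for the Poisson maximum likelihood estimator (MLE) under Gaussian design, where rare large means also matter. That a non-quadratic population criterion can produce a power of a normal variable is familiar from $L_1$ regression (Knight, 1998). Here the loss is smooth and the power comes from the design.

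Section \ref{s2} gives the rate and the non-normal limit of the MDPDE. The four regimes are established in Section \ref{s3}. Section \ref{s4} treats general hypotheses and a corrected statistic. Section \ref{s5} contains an application and Section \ref{s6} some concluding comments.

\section{Properties of the MDPDEs under a Heavy-Tailed Random Design}\label{s2}

We write $c,C$ for positive constants that may change from line to line, and set
\[
p=\alpha+2\tau,\qquad u_n=\tau^{-1}\log n,\qquad \xi_L=(Z^T,U-L)^T,\qquad \nu_0=\nu(\R^{k-1}).
\]
For each $L$ we have $X^T(\beta-\beta_0)=\vartheta_L^T\xi_L$, where $\vartheta_L$ is an invertible linear function of $\beta-\beta_0$. Its last coordinate is $(\beta_k-\beta_{0k})/\beta_{0k}$, whatever $L$ is. Wald-type statistics are invariant under such changes of coordinates.

We record some consequences of (H). First, $P(U>u)\leq Ce^{-\tau u}$, so $\max_iU_i\leq u_n+O_P(1)$. All upper bounds for expectations below are obtained by applying this tail bound on unit intervals. Second, $e^{\tau L}P(\xi_L\in\cdot\,)$ converges weakly on each half-space $\{v>-R\}$ to
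\[
\Lambda(dz,dv)=\nu(dz)\,\tau e^{-\tau v}dv .
\]
Summing over unit intervals gives, for continuous $\Phi$ and $x_L\to x>0$,
\begin{equation}\label{avg}
L^{-1}\E\big[e^{\tau U}\Phi(Z,U/L);\,U\leq x_LL\big]\to\tau\int_0^x\!\!\int\Phi(z,w)\,\nu(dz)\,dw .
\end{equation}
Third, take small open balls $O_1,\dots,O_k\subset\{0<v<1\}$ around $k$ linearly independent points of the support of $\Lambda$. Then, for large $L$ and all $\theta\in\R^k$,
\begin{equation}\label{balls}
\min_lP(\xi_L\in O_l)\geq ce^{-\tau L},\qquad \max_l\inf_{\xi\in O_l}|\theta^T\xi|\geq c_1|\theta| .
\end{equation}
In particular $\E XX^T$ is nonsingular.

\subsection{The Loss Function at Large Means}

Let $d(u,t)=\sum_y\{\rho(y,u+t)-\rho(y,u)\}f(y,u)$.

\begin{lemma}\label{loss}
\begin{enumerate}
\item[i)] For $0\leq i\leq3$ and all $y,s$, we have $|A^{(i)}(s)|\leq C(1+e^s)^{(i-\alpha)/2}$ and
\[
|\partial_s^if^\alpha(y,s)|\leq C(1+e^s)^{(i-\alpha)/2}\exp\{-\tfrac\alpha2(\sqrt y-e^{s/2})^2\}.
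\]
\item[ii)] As $s\to\infty$, we have $j(s)\sim j_0e^{(1-\alpha/2)s}$ and $\sigma^2(s)\sim\sigma_0^2e^{(1-\alpha)s}$ with $j_0,\sigma_0>0$, and $A''(s)=O(e^{(1-\alpha)s/2})$. For $y=e^s+ze^{s/2}$, uniformly in bounded $z$ and $w$,
\begin{equation}\label{gauss}
e^{\alpha s/2}\rho(y,s+we^{-s/2})\to(2\pi)^{-\alpha/2}\big\{(1+\alpha)^{-3/2}-\alpha^{-1}e^{-\alpha(z-w)^2/2}\big\}.
\end{equation}
\item[iii)] As $u\to\infty$, the function $w\mapsto e^{\alpha u/2}d(u,we^{-u/2})$ converges locally uniformly, with two derivatives, to
\[
g(w)=g_0(1-e^{-g_1w^2}),\qquad g_0=\frac{(2\pi)^{-\alpha/2}}{\alpha\sqrt{1+\alpha}},\quad g_1=\frac{\alpha}{2(1+\alpha)}.
\]
\item[iv)] We have $d\geq0$. For each $w_0>0$ there is $c>0$ such that $d(u,t)\geq ce^{-\alpha u/2}$ for all large $u$ and all $|t|\geq w_0e^{-u/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mu=e^s$ and $x=\sqrt y-\sqrt\mu$. Stirling's inequality and $y\log(y/\mu)-y+\mu\geq x^2$ give
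\begin{equation}\label{stir}
f(y,s)\leq(1+y)^{-1/2}e^{-x^2}.
\end{equation}
Also $\sqrt{1+\mu}\leq\sqrt{1+y}\,(1+|x|)$, $|y-\mu|\leq|x|(|x|+2\sqrt\mu)$, and $|\partial_s^if^\alpha|\leq Cf^\alpha(|y-\mu|+\sqrt{1+\mu})^i$. These imply the second bound in i). The first follows by using it with exponent $1+\alpha$ and noting that $\sum_ye^{-x^2/2}\leq C\sqrt{1+\mu}$.

Let $\varphi$ be the standard normal density. Stirling's formula gives $f=\mu^{-1/2}\varphi(z)\{1+O((1+|z|^3)\mu^{-1/2})\}$ for $|z|\leq\mu^{1/6}$. Using (\ref{stir}) for the remaining $z$, we get for $a>0$
\[
\sum_yz^if^{a}(y,s)=\mu^{(1-a)/2}\Big\{\int z^i\varphi^{a}(z)\,dz+O(\mu^{-1/2})\Big\}.
\]
This proves ii); for $A''=\mu\sum_y\{(1+\alpha)z^2-1\}f^{1+\alpha}$ the Gaussian integral vanishes. Averaging (\ref{gauss}) over $Y$ gives pointwise convergence in iii), by the central limit theorem and the bound in i). The third derivatives in $w$ are locally bounded by i), so iii) follows.

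Finally, $d(u,t)=\sum_yf^{1+\alpha}(y,u)\,\chi\big(f(y,u+t)/f(y,u)\big)$, where
\[
\chi(x)=\frac{x^{1+\alpha}}{1+\alpha}-\frac{x^\alpha}\alpha+\frac1{\alpha(1+\alpha)}\geq0,\qquad\chi(0)>0 .
\]
Let $u\to\infty$ and $w=te^{u/2}$. If $w$ stays bounded, iv) follows from iii). If $|w|\to\infty$, then for $|y-e^u|\leq e^{u/2}$ the log likelihood ratio is at most $|w|-e^u(e^t-1-t)\to-\infty$. These values of $y$ alone contribute at least $ce^{-\alpha u/2}$.
\end{proof}

\subsection{Rate of Convergence}

For $0<\delta<1$ put $L(\delta)=2\log(1/\delta)$. Let $q=2$ if $\tau>1-\alpha$ and $q=3$ if $\tau=1-\alpha$. Define
\[
\omega(\delta)=\delta L(\delta)^{q/2}\ \text{ if }\tau\geq1-\alpha,\qquad\omega(\delta)=\delta^{\alpha+\tau}\ \text{ if }\tau<1-\alpha .
\]
The ratio $\omega(\delta)/\delta^{p-\tau}$ is nonincreasing. Let $h=h_n$ be the unique solution of $\sqrt n\,h^p=\omega(h)$. Then $h\asymp\{(\log n)^q/n\}^{1/(2p-2)}$ if $\tau\geq1-\alpha$, and $h=n^{-1/(2\tau)}$ otherwise.

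Unless stated otherwise, $L=L(h)$, $V=U-L$ and $\xi=\xi_L$. We use the local parameter $\theta=(a^T,b)^T=\vartheta_L/h$ and the local criterion
\[
Q_n(\theta)=\frac1{nh^p}\sum_i\big\{\rho(Y_i,U_i+h\theta^T\xi_i)-\rho(Y_i,U_i)\big\}.
\]
Its minimizer $\widehat\theta=(\widehat a^T,\widehat b)^T$ corresponds to $\hb$.

\begin{theorem}\label{rate}
For every $\tau>0$, the MDPDE exists with probability tending to one, and $\widehat\theta=O_P(1)$.
\end{theorem}

\begin{proof}
Let $\Delta_\beta=\rho(Y,X^T\beta)-\rho(Y,U)$, and let $\mathbb G_n$ be the empirical process. The function $A$ is nonincreasing, because convolution with a Poisson law does not increase the $\ell^{1+\alpha}$ norm. The sets $\{s:f(y,s)>c\}$ are intervals. Hence $\{A(x^T\beta)\}$ and $\{f^\alpha(y,x^T\beta)\}$ are VC-subgraph classes. They remain so, with bounded index, after subtracting a fixed function and multiplying by a fixed indicator $1_S$. The maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives
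\begin{equation}\label{max}
\E\sup_{\beta\in\mathcal B}|\mathbb G_n(\Delta_\beta1_S)|\leq C\{\E(\mathcal E^21_S)\}^{1/2}
\end{equation}
whenever $\mathcal E$ bounds the increments of both $A$ and $f^\alpha$ from $\beta_0$ to points of $\mathcal B$.

By Lemma \ref{loss} i), these increments are at most $Ce^{-\alpha U/2+\alpha|t|/2}\min(1,e^{U/2}|t|)$, where $t=X^T(\beta-\beta_0)$. Take $\mathcal B(\delta)=\{|\vartheta_{L(\delta)}|\leq\delta\}$ with $\delta\leq\delta_0$ small, and write $V=U-L(\delta)$ for the moment. On this set $|t|\leq C\delta(1+|V|)$, so we may take
\begin{equation}\label{env}
\mathcal E=C\delta^\alpha\big\{e^{(1-\alpha)V/2}(1+|V|)1_{V\leq0}+1_{V>0}\big\}.
\end{equation}
Then
\[
\E\mathcal E^2\leq C\delta^{2\alpha+2\tau}\Big\{1+\int_{-L(\delta)}^0e^{(1-\alpha-\tau)v}(1+|v|)^2dv\Big\}\leq C\omega^2(\delta).
\]
If $\beta\notin\mathcal B(\delta)$, then by (\ref{balls}) there is a ball $O_l$ such that $|t|\geq c_1e^{-U/2}$ when $\xi_{L(\delta)}\in O_l$. Lemma \ref{loss} iv) then gives $\E\Delta_\beta\geq c_2\delta^p$.

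We conclude by the usual peeling argument. For $2^ih\leq\delta_0$, the shell $\{c_2(2^{i-1}h)^p\leq\E\Delta_\beta<c_2(2^ih)^p\}$ lies in $\mathcal B(2^ih)$. The probability that the empirical mean of $\Delta_\beta$ is nonpositive somewhere on it is at most
\[
\frac{C\omega(2^ih)}{\sqrt n(2^ih)^p}\leq C2^{-i\tau}.
\]
On $\{\E\Delta_\beta\geq c_2(\delta_0/2)^p\}$ the corresponding probability is $O(n^{-1/2})$, by (\ref{max}) with constant $\mathcal E$. So, with probability at least $1-C2^{-i_0\tau}-o(1)$, the set $\{Q_n\leq0\}$ lies in the compact set $\mathcal B(2^{i_0}h)$. There $\theta$ is bounded, since $L-L(2^{i_0}h)$ does not depend on $n$.
\end{proof}

It follows that $|\hb-\beta_0|=O_P(hL)$ and $\max_i|X_i^T\hb-U_i|=o_P(1)$. The functions $j$ and $\sigma^2$ are positive and continuous, so Lemma \ref{loss} ii) gives, uniformly in $i$,
\begin{equation}\label{plug}
j(X_i^T\hb)=j(U_i)\{1+o_P(1)\},\qquad\sigma^2(X_i^T\hb)=\sigma^2(U_i)\{1+o_P(1)\}.
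\end{equation}
We also note that, by (\ref{env}) for $V>0$ and Taylor's formula for $V\leq0$,
\begin{equation}\label{dom}
h^{-p}d(U,h\theta^T\xi)\leq Ce^{\tau L}\min\{1,e^{(1-\alpha/2)V}(1+|V|)^2\}
\end{equation}
for bounded $\theta$. The right side has bounded expectation when $p<2$.

\subsection{Asymptotic Distribution}

In this subsection $1-\alpha\leq\tau<1-\alpha/2$, so that $1<p<2$. Define
\begin{align*}
D(\theta)&=\int e^{-\alpha v/2}g\big(e^{v/2}(a^Tz+bv)\big)\,\Lambda(dz,dv),\\
F(x)&=\int_{\R}e^{-pv/2}g\big(e^{v/2}(x+v)\big)\,dv .
\end{align*}
By dominated convergence $D$ is continuous, and it is twice continuously differentiable on $\{b\neq0\}$. A shift of $v$ by $2\log|b|$ gives
\begin{equation}\label{scale}
D(\theta)=\tau|b|^p\int F\big(a^Tz/b-2\log|b|\big)\,\nu(dz),\qquad b\neq0 .
\end{equation}

\begin{lemma}\label{unique}
The function $F$ has a unique minimizer $x_*$, and $F''(x_*)>0$.
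\end{lemma}

\begin{proof}
We use a sign-change argument of the kind found in Karlin (1968). Put $w=x+v$ and $s(w)=w+2\log|w|$. Writing $g(e^{y/2})$ as the integral of its derivative and applying Fubini's theorem, we get $F(x)=\int\eta(y-x)\Pi(y)\,dy$, where
\[
\eta(y)=g_0g_1\exp\{(1-p/2)y-g_1e^y\},\qquad\Pi(y)=e^{py/2}\int_{s(w)>y}e^{-pw/2}dw .
\]
The equation $s(w)=y$ has one positive root $w_3$. For $y<y_0=s(-2)$ it also has two roots $w_1<-2<w_2<0$. Therefore
\[
\tfrac p2\Pi(y)=w_3^p\quad(y\geq y_0),\qquad\tfrac p2\Pi(y)=|w_1|^p-|w_2|^p+w_3^p\quad(y<y_0).
\]
So $\Pi$ is locally absolutely continuous, grows like $|y|^p$ at both ends, and has $\Pi'>0$ on $(y_0,\infty)$. For $y<y_0$ we have $w_3<1$, and $dw/dy=w/(w+2)$ gives
\[
\tfrac12\Pi'(y)=-\frac{|w_1|^p}{|w_1|-2}-\frac{|w_2|^p}{w_2+2}+\frac{w_3^p}{w_3+2}<-1+\frac12<0 .
\]
Now $F(x)\to\infty$ as $|x|\to\infty$, and $F'(x)=\int\eta(y-x)\Pi'(y)\,dy$. At any zero of $F'$,
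\[
F''(x)=g_1e^{-x}\int(e^y-e^{y_0})\,\eta(y-x)\,\Pi'(y)\,dy>0 .
\]
Hence $F'$ has exactly one zero.
\end{proof}

Let $e_1$ and $e_k$ be the first and last coordinate vectors. Since $Z$ contains the intercept, (\ref{scale}) shows that for $b\neq0$ the unique minimizer of $D(\cdot,b)$ is $a(b)=b(x_*+2\log|b|)e_1$, with
\begin{equation}\label{prof}
D(a(b),b)=B|b|^p,\qquad B=\tau\nu_0F(x_*)>0 .
\end{equation}
Put $\kappa^2=\E\sigma^2(U)$ if $\tau>1-\alpha$, and $\kappa^2=\tau\nu_0\sigma_0^2/3$ if $\tau=1-\alpha$.

\begin{theorem}\label{limit}
Let $1-\alpha\leq\tau<1-\alpha/2$, and let $N$ be standard normal. Then $\widehat\theta\law(a(b^\circ)^T,b^\circ)^T$, where
\[
b^\circ=\operatorname{sign}(N)\Big|\frac{\kappa N}{pB}\Big|^{1/(p-1)}.
\]
In particular $(\widehat\beta_{\alpha k}-\beta_{0k})/h_n\law\beta_{0k}b^\circ$.
\end{theorem}

\begin{proof}
By Lemma \ref{loss} iii), the convergence to $\Lambda$ and (\ref{dom}), we have $\E Q_n\to D$ locally uniformly. The centred part of $Q_n$ is $\mathbb G_n\Delta_\beta/\omega(h)$. We keep $\theta$ in a compact set and split the sample at $V=-\sqrt L$.

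On $\{V>-\sqrt L\}$ the envelope (\ref{env}) has second moment $O(h^2L^{3/2})=o(\omega^2(h))$, so this part is negligible by (\ref{max}). On $\{V\leq-\sqrt L\}$ we expand $\rho$ to first order. The expected supremum of the contribution of the remainder is at most $C\int_{-\infty}^{-\sqrt L}e^{(1-p/2)v}v^2dv\to0$. What is left is $\theta^TS_n$, where
\[
S_n=(nL^q)^{-1/2}\sum_i\psi(Y_i,U_i)\,\xi_i\,1_{V_i\leq-\sqrt L}.
\]
The covariance of $S_n$ tends to $\kappa^2e_ke_k^T$. This follows from $\E[\sigma^2(U)(1+U^2)]<\infty$ if $\tau>1-\alpha$, and from (\ref{avg}) if $\tau=1-\alpha$. Moreover
\begin{equation}\label{many}
nh^{2\tau}=L^qh^{-2(\alpha+\tau-1)}\geq L^2 ,
\end{equation}
and each summand of $S_n$ is bounded by $CL/(nh^{2\tau})\to0$. Lindeberg's theorem now shows that $Q_n$ converges in law, uniformly on compact sets, to $D(\theta)-\kappa Nb$. By (\ref{prof}) this function almost surely has the stated unique minimizer. As $\widehat\theta$ is tight, it converges to that minimizer (van der Vaart and Wellner, 1996, Theorem 3.2.2).
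\end{proof}

\section{Wald-type Test Statistics for the Coefficient of the Unbounded Covariate}\label{s3}

For $1-\alpha\leq\tau<1-\alpha/2$ define
\begin{equation}\label{rn}
r_n=n^{\gamma}(\log n)^{q(2-p)/(p-1)},\qquad\gamma=\frac{(2-\alpha-2\tau)(\alpha+\tau-1)}{\tau(\alpha+2\tau-1)}\geq0 .
\end{equation}

\begin{theorem}\label{main}
Let $W_n$ be the statistic (\ref{W}) for the true hypothesis $\beta_k=\beta_{0k}$.
\begin{enumerate}
\item[i)] If $\tau>1-\alpha/2$, then $W_n\law\chi_1^2$.
\item[ii)] If $\tau=1-\alpha/2$, then $W_n\law\tau^{-4}\chi_1^2$.
\item[iii)] If $1-\alpha\leq\tau<1-\alpha/2$, then $r_n/W_n=O_P(1)$. Hence the level tends to one, whatever fixed critical value is used.
\item[iv)] If $\tau<1-\alpha$, then $W_n=O_P(1)$, and there is $c>0$ such that
\[
\liminf_{n\to\infty}P(W_n>x)\geq cx^{-k\tau}\qquad\text{for all }x\geq1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
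\emph{i)} By Lemma \ref{loss} i), $|\psi'(Y,X^T\beta)|\,|X|^2$ has an integrable envelope for $\beta$ near $\beta_0$, and $K_\alpha$ is finite. The estimator is consistent by Theorem \ref{rate}. The standard Taylor argument and (\ref{plug}) give the result. They also give the limit $\chi_r^2$ for a general hypothesis.

\medskip
\emph{ii)} In this part put $L=\log n$ and $\zeta=(Z^T,U/L)^T$, and define $\theta$ instead by $X^T(\beta-\beta_0)=\theta^T\zeta/(\sqrt nL)$. By Theorem \ref{rate} we may restrict attention to the ball $|\beta-\beta_0|\leq n^{-1/2}L^3$, on which $|\theta|\leq CL^5$. We split the criterion $L\sum_i\Delta_\beta(Y_i,X_i)$ at $U=L-\sqrt L$.

The lower part equals $\theta^TS_n+\frac12\theta^TH_n\theta$ plus a remainder, where
\[
S_n=\frac1{\sqrt n}\sum\psi(Y_i,U_i)\zeta_i,\qquad H_n=\frac1{nL}\sum\psi'(Y_i,U_i)\zeta_i\zeta_i^T
\]
and the sums run over $U_i\leq L-\sqrt L$. By Lemma \ref{loss} i), the supremum of the remainder over the ball has expectation $O(L^{13}e^{-\sqrt L/2})$.

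The upper part has nonnegative mean. By (\ref{max}), its fluctuation over the ball is $O_P(L\sqrt n\,e^{-(\alpha+\tau)(L-\sqrt L)/2})$, which is $o_P(1)$ because $\alpha+\tau>1$. For bounded $\theta$ its mean tends to zero: the range $|U-L|\leq\sqrt L$ contributes $O(L^{-1/2})$ by Taylor's formula, and the range $U>L+\sqrt L$ contributes $O(Le^{-\sqrt L})$.

Next, $S_n\law\mathcal N(0,K)$ with $K=\operatorname{diag}(\E[\sigma^2(U)ZZ^T],0)$. Put
\[
H(x)=\tau j_0\int_0^x\!\!\int\binom zw\binom zw^{T}\nu(dz)\,dw .
\]
In the coordinates $\zeta$ we have, in probability,
\[
H_n\to H(1),\qquad\widehat J/(nL)\to H(1/\tau),\qquad\widehat K/n\to K .
\]
For the first two limits, use (\ref{plug}) and note that $\max_iU_i\leq u_n+\log u_n$ with probability tending to one. After truncation at this level the means converge by (\ref{avg}), and the variances are at most
\begin{equation}\label{var}
C(nL^2)^{-1}\E[e^{2\tau U};\,U\leq u_n+\log u_n]=O(L^{\tau-2}).
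\end{equation}
The criterion is thus at least $\theta^TS_n+\frac12\theta^TH_n\theta-o_P(1)$ on the ball, with equality up to $o_P(1)$ for bounded $\theta$. Comparing its values at $\widehat\theta$ and at $-H_n^{-1}S_n$ gives $\widehat\theta=-H(1)^{-1}S_n+o_P(1)$.

Direct multiplication shows that the last row of $H(x)^{-1}$ is $12(\tau j_0\nu_0x^3)^{-1}(-\frac x2e_1^T,1)$. Hence $[H(x)^{-1}KH(x)^{-1}]_{kk}$ is a positive constant times $x^{-4}$. The true variance corresponds to $x=1$ and the estimated variance to $x=1/\tau$. Their ratio is $\tau^{-4}$.

\medskip
\emph{iii)} We express $\widehat J$ and $\widehat K$ in the coordinates $\xi_{u_n}$. By (\ref{balls}), with probability at least $1-k\exp(-ce^{\tau R})$ each ball $O_l$ contains one of the sample vectors $\xi_{u_n-R}$. Together with (\ref{plug}), this gives
\begin{equation}\label{inv}
\|\widehat J^{-1}\|=O_P(e^{-(1-\alpha/2)u_n}),\qquad\|\widehat K^{-1}\|=O_P(e^{-(1-\alpha)u_n})
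\end{equation}
for every $\tau$. Truncation at $u_n+R$ and Markov's inequality give $\|\widehat K\|=O_P(nu_n^q)$ when $\tau\geq1-\alpha$. Therefore
\begin{equation}\label{Sig}
\|\widehat\Sigma\|=O_P\big(n^{1-(2-\alpha)/\tau}u_n^q\big)=O_P(h^2/r_n).
\end{equation}
Now $W_n=h^2\widehat b^{\,2}/\widehat\Sigma_{kk}$, and $1/\widehat b=O_P(1)$ by Theorem \ref{limit}.

\medskip
\emph{iv)} Here $L=u_n$ and $nh^p=h^\alpha$. The same truncation gives
\[
\|\widehat J\|=O_P(e^{(1-\alpha/2)L}),\qquad\sum_ie^{(1-\alpha)V_i}|\xi_i|^2=O_P(1).
\]
By (\ref{inv}), $h^2/\widehat\Sigma_{kk}=O_P(1)$, so $W_n$ is tight by Theorem \ref{rate}. That theorem, with (\ref{max}) and (\ref{dom}), also shows that $\inf Q_n$, and $\sup|Q_n|$ over any compact set, are $O_P(1)$.

For the lower bound we construct an event on which a few observations hold $\widehat b$ away from zero, while $k$ much larger ones make the standard error small.

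Let $-\rho_0<0$ be the minimum of the limit in (\ref{gauss}). By (\ref{gauss}) and (\ref{stir}) there are $w_0,z_0>0$ such that, for large $s$, for $|y-e^s|\leq z_0e^{s/2}$ and for all real $w$,
\begin{equation}\label{well}
e^{\alpha s/2}\{\rho(y,s+we^{-s/2})-\rho(y,s)\}\geq\frac{\rho_0}2\,1_{|w|\geq w_0}-\frac{\rho_0}{16k}.
\end{equation}
Put $\theta_*=(1+2w_0/c_1)e_k$ and $s_*=U+h\theta_*^T\xi$, and fix $T\geq0$. Call an observation an \emph{anchor} of type $l$ if $\xi\in O_l$ and $|Y-e^{s_*}|\leq z_0e^{s_*/2}$. Call it a \emph{giant} of type $l$ if $\xi_{L+T}\in O_l$ and $Y\geq e^U/2$. By (\ref{balls}) and the central limit theorem, for large $n$ these events have probabilities at least $c/n$ and $ce^{-\tau T}/n$ respectively.

Suppose $|\theta-\theta_*|\geq2w_0/c_1$. An anchor has $he^{s_*/2}\in[\frac12,2]$. So by (\ref{balls}) and (\ref{well}), a set of $n_0$ anchors of each type contributes at least $n_0\rho_0/8$ to $Q_n(\theta)-Q_n(\theta_*)$. By (\ref{stir}) and Lemma \ref{loss} i), a giant contributes at least $-C_1$, where $C_1$ does not depend on $T$.

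Let $n_1=k(n_0+1)$. For an ordered choice of $n_1$ indices, consider the event that they carry, in a prescribed order, $n_0$ anchors and one giant of each type, and that the other observations satisfy
\begin{equation}\label{rest}
Q_n^{\rm rest}(\theta_*)-\inf Q_n^{\rm rest}\leq R,\qquad\sum_{\rm rest}e^{(1-\alpha)V_i}|\xi_i|^2\leq R .
\end{equation}
Here $Q_n^{\rm rest}$ is their contribution to $Q_n$. Replacing $n$ by $n-n_1$ changes $L$ by $o(1)$. So, by the tightness noted above, there is an $R$ not depending on $n_0$ for which (\ref{rest}) eventually has probability at least $1/2$. Fix this $R$, and then $n_0$ with $n_0\rho_0/8>R+kC_1$.

On this event $|\widehat\theta-\theta_*|<2w_0/c_1$, so $\widehat b>1$, and $\max_i|X_i^T\hb-U_i|\leq1$ for large $n$. In the coordinates $\xi_{L+T}$ the giants give $\widehat J\succeq ce^{(1-\alpha/2)(L+T)}I$. Since $\alpha<1$ in this regime,
\[
\|\widehat K\|\leq Ce^{(1-\alpha)L}\{e^{(1-\alpha)T}+(1+T)^2\}\leq Ce^{(1-\alpha)(L+T)}.
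\]
Hence $\widehat\Sigma_{kk}\leq Ch^2e^{-T}$ and $W_n\geq ce^T$.

By (\ref{rest}), at most $R+n_1$ observations have $V>0$. A sample therefore belongs to at most $(R+n_1)^{n_1}$ of these events. Summing over the choices of indices shows that their union has probability at least $ce^{-k\tau T}$, with $c$ free of $T$. It remains to take $e^T=Cx$.
\end{proof}

By Lemma \ref{loss} ii), $J_\alpha$ is finite exactly when $\tau>1-\alpha/2$. This gives the following criterion.

\begin{corollary}
The statistic for $\beta_k=\beta_{0k}$ is asymptotically $\chi_1^2$ if and only if $J_\alpha$ is finite.
\end{corollary}

\begin{remark}\rm
No such condition is needed for the MLE, by the classical argument of Fahrmeir and Kaufmann (1985). Let $I_n=\sum_ie^{U_i}X_iX_i^T$. Since $I_n\succeq cnI$ with probability tending to one, $\max_i|I_n^{-1/2}X_i|=o_P(1)$. Given the covariates, the cumulant generating function of the standardized score at $s$ is $\sum_ie^{U_i}(e^{s_i}-1-s_i)\to|s|^2/2$, where $s_i=s^TI_n^{-1/2}X_i$. The standardized information tends to the identity uniformly for bounded $I_n^{1/2}(\beta-\beta_0)$. By concavity of the log-likelihood, the classical Wald statistic of any true linear hypothesis is asymptotically $\chi_r^2$ for every $\tau>0$.
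\end{remark}

\section{General Composite Hypotheses and the Observed Curvature}\label{s4}

Both results of this section rest on the behaviour of the second derivative of $Q_n$ away from the true parameter.

\begin{lemma}\label{hess}
If $1-\alpha\leq\tau<1-\alpha/2$, then $\nabla^2Q_n\to\nabla^2D$ in probability, uniformly on compact subsets of $\{b\neq0\}$.
\end{lemma}

\begin{proof}
If $we^{-U/2}\leq|t|\leq1$, then $|e^{(U+t)/2}-e^{U/2}|\geq w/3$. Also $\E[(\sqrt Y-e^{U/2})^2\mid X]\leq1$. Lemma \ref{loss} i), the bound on $A''$ and Chebyshev's inequality therefore give
\begin{equation}\label{far}
\E\Big[\sup_{we^{-U/2}\leq|t|\leq1}|\psi'(Y,U+t)|\ \Big|\ X\Big]\leq Ce^{(1-\alpha/2)U}(e^{-U/2}+w^{-2}).
\end{equation}
We have $\nabla^2Q_n(\theta)=n^{-1}h^{2-p}\sum_i\psi'(Y_i,U_i+h\theta^T\xi_i)\xi_i\xi_i^T$. We may drop the terms with $U_i>2u_n$, so that $|h\theta^T\xi_i|\leq1$.

The terms with $V<-R$ have expected supremum at most $C\int_{-\infty}^{-R}e^{(1-p/2)v}v^2dv$. For $V>R$ and $R$ large we have $|\theta^T\xi|\geq1$, so (\ref{far}) applies with $w=e^{V/2}$. It bounds the expected supremum of these terms by $C\int_R^\infty e^{\{(1-\alpha)/2-\tau\}v}v^2dv$. Both bounds vanish as $R\to\infty$.

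The expected number of terms with $|V|\leq R$ is $O(nh^{2\tau})$. Each of them, and its derivative in $\theta$, is $O(1/(nh^{2\tau}))$. By (\ref{many}) their sum has vanishing variance, and its Lipschitz constant is $O_P(1)$. By Lemma \ref{loss} iii), its mean converges to the part of $\nabla^2D$ coming from $|v|\leq R$.
\end{proof}

\subsection{Level under a General Composite Hypothesis}

\begin{theorem}\label{all}
Let $1-\alpha<\tau<1-\alpha/2$. For every twice continuously differentiable $m$ with $m(\beta_0)=0$ and $M(\beta_0)$ of full rank, $W_n\to\infty$ in probability.
\end{theorem}

\begin{proof}
The limit in Theorem \ref{limit} is concentrated on a curve, so a separate argument is needed. We claim that for small $\epsilon>0$ and any deterministic unit vectors $e=e_{(n)}$,
\begin{equation}\label{anti}
P(|e^T\widehat\theta|\leq n^{-\epsilon})\to0 .
\end{equation}
Grant this for the moment. The first coordinate of $m$ satisfies $m_1(\hb)=h\,l_n^T\widehat\theta+O_P(h^2L^2)$, with deterministic $l_n$ and $|l_n|\geq c/L$. By (\ref{Sig}), $\|\widehat\Sigma\|=O_P(L^2h^2/r_n)$ in the original coordinates. By the Cauchy--Schwarz inequality, $W_n\geq c\,m_1^2(\hb)/\|\widehat\Sigma\|$ with probability tending to one. Thus $r_nn^{-2\epsilon}L^{-4}/W_n=O_P(1)$, and the theorem follows on taking $2\epsilon<\gamma$.

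To prove (\ref{anti}) it suffices, by Theorem \ref{limit}, to work on the event $\widehat\theta\in\mathcal K$, for a compact $\mathcal K\subset\{b\neq0\}$. Let $\mathcal K'\subset\{b\neq0\}$ be a compact neighbourhood of $\mathcal K$. Choose $\bar u$ with $\E[XX^T;U\leq\bar u]$ nonsingular. Condition on the set $\mathcal I=\{i:U_i\leq\bar u\}$ and on the observations outside it, and let $R_n$ be the contribution of the latter to $Q_n$. Uniformly on $\mathcal K'$,
\[
Q_n(\theta)=R_n(\theta)+\theta^T\Xi+O(h^{2-p}L^2),\qquad\Xi=\frac1{\sqrt nL}\sum_{i\in\mathcal I}\psi(Y_i,U_i)\xi_i ,
\]
and $\nabla^2(Q_n-R_n)=O(h^{2-p}L^2)$. With probability tending to one, $|\mathcal I|\geq cn$ and, by Lemma \ref{hess}, $\|\nabla^2R_n\|\leq C$ on $\mathcal K'$. The conditional covariance of $\Xi$ then lies between $cL^{-4}I$ and $CI$.

We use Yurinskii's coupling (Pollard, 2002, Section 10.4). It states that a sum of independent centred vectors in $\R^k$, whose third absolute moments add up to $s$, can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability at most $C_ks\delta^{-3}(1+|\log(s\delta^{-3})|)$. Here $s=O(n^{-1/2})$, and we take $\delta=n^{-1/8}$. For small $\epsilon$ this gives
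\[
Q_n(\theta)=R_n(\theta)+\theta^T\Gamma+o_P(n^{-\epsilon})\quad\text{on }\mathcal K',
\]
with $\Gamma$ conditionally Gaussian.

Let $\mathcal A$ be the set of vectors $x$ with $|x|\leq R$ for which some $\theta\in\mathcal K$ with $|e^T\theta|\leq n^{-\epsilon}$ minimizes $R_n(\theta)+\theta^Tx$ over $\mathcal K'$ to within $n^{-\epsilon}$. Suppose that $x$ and $x+te$ both lie in $\mathcal A$. The two points witnessing this are nearly orthogonal to $e$, so the first of them minimizes both functions to within $Cn^{-\epsilon}$. By the Hessian bound, both gradients at that point are $O(n^{-\epsilon/2})$. They differ by $te$, so $|t|\leq Cn^{-\epsilon/2}$.

Given the components of $\Gamma$ orthogonal to $e$, the variable $e^T\Gamma$ is normal with variance at least $cL^{-4}$. Hence the conditional probability that $\Gamma\in\mathcal A$ is $O(L^2n^{-\epsilon/2})$. Since $\Gamma=O_P(1)$ and $R$ is arbitrary, (\ref{anti}) follows.
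\end{proof}

\subsection{A Statistic Based on the Observed Curvature}

The failure comes from giving credit to observations that the estimator has discarded. This suggests using observed rather than expected curvature, as Efron and Hinkley (1978) advocated for likelihood inference. For the Poisson MLE the two coincide, but for the MDPDE they do not.

\begin{definition}
Let $\widetilde J=\sum_i\psi'(Y_i,X_i^T\hb)X_iX_i^T$. The observed-curvature statistic for $\beta_k=\beta_{0k}$ is
\[
\widetilde W_n=(\widehat\beta_{\alpha k}-\beta_{0k})^2\big/\big[\widetilde J^{-1}\widehat K\widetilde J^{-1}\big]_{kk}.
\]
\end{definition}

\begin{theorem}\label{obs}
For every $\tau\geq1-\alpha$, under the null hypothesis,
\[
\widetilde W_n\law\min(1,\alpha+2\tau-1)^2\,\chi_1^2 .
\]
The test with the usual critical value is therefore asymptotically exact for $\tau\geq1-\alpha/2$, and conservative for $1-\alpha\leq\tau<1-\alpha/2$.
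\end{theorem}

\begin{proof}
For $p>2$, the envelope used for Theorem \ref{main} i) gives $\widetilde J/n\to J_\alpha$, and the result follows.

Let $p<2$. In the local coordinates, $\widetilde W_n=\widehat b^{\,2}/[G_n^{-1}K_nG_n^{-1}]_{kk}$, where
\[
G_n=\nabla^2Q_n(\widehat\theta),\qquad K_n=(nL^q)^{-1}\sum_i\sigma^2(X_i^T\hb)\xi_i\xi_i^T .
\]
We have $K_n\to\kappa^2e_ke_k^T$ in probability. If $\tau>1-\alpha$, this is (\ref{plug}) and the law of large numbers. If $\tau=1-\alpha$, use (\ref{plug}) and truncate at $u_n+\log u_n\sim L$; the mean converges by (\ref{avg}) and the variance is bounded as in (\ref{var}).

By (\ref{scale}) and Lemma \ref{unique}, the block of $\nabla^2D(a(b),b)$ belonging to $a$ is $\tau|b|^{p-2}F''(x_*)\int zz^Td\nu$, which is positive definite. Its Schur complement is the second derivative of the profile (\ref{prof}), namely $p(p-1)B|b|^{p-2}>0$. So the Hessian is invertible, and the last diagonal entry of its inverse is the reciprocal of this number. Theorem \ref{limit} and Lemma \ref{hess} yield
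\[
\widetilde W_n\law\big\{p(p-1)B|b^\circ|^{p-1}/\kappa\big\}^2=(p-1)^2N^2 .
\]

Finally let $p=2$, with the notation of the proof of Theorem \ref{main} ii). We must show that $\widetilde J/(nL)\to H(1)$. We may assume that $\widehat\theta$ is bounded and that all $U_i\leq u_n+\log u_n$. The terms with $U\leq L-\sqrt L$ give $H_n+o_P(1)$, by the bound on the third derivative. Those with $|U-L|\leq\sqrt L$ give $O_P(L^{-1/2})$. Among the remaining terms, those with $|\widehat\theta^T\zeta|\geq\epsilon$ give $o_P(1)$, by (\ref{far}) with $w=\epsilon e^{\sqrt L/2}/L$.

The others are bounded by a constant times the mass of the slab $\{|\widehat\theta^T\zeta|<\epsilon\}$ under the measure $(nL)^{-1}\sum_ie^{\tau U_i}\delta_{\zeta_i}$. By (\ref{avg}) and (\ref{var}), this measure converges weakly in probability to $\tau\nu(dz)\,dw$ on $0\leq w\leq1/\tau$. The convergence is uniform over bounded sets of Lipschitz functions, so the mass is at most $C\epsilon/|\widehat b|+o_P(1)$. As $\widehat b$ has a nondegenerate normal limit, we conclude by letting $\epsilon\to0$.
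\end{proof}

\section{Application: Poisson Regression on a Logarithmic Size Variable}\label{s5}

Counts are often regressed on $X_k=\log S$, where $S$ is a population or an exposure. Suppose that $S$ is bounded away from zero and independent of $Z$, that $\E ZZ^T$ is nonsingular, and that $P(S>s)\sim cs^{-\varsigma}$. If $\beta_{0k}>0$, conditioning on $Z$ shows that (H) holds with $\tau=\varsigma/\beta_{0k}$. The validity of the robust test thus depends on the value of the coefficient being tested.

For given $\tau<1$, the level tends to one exactly when
\[
1-\tau\leq\alpha<2(1-\tau).
\]
Table \ref{tab} lists some values computed from Theorems \ref{main} and \ref{obs}.

\begin{table}[h]
\centering
\caption{Asymptotic levels of the tests of $\beta_k=\beta_{0k}$ at nominal level $0.05$.}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
$\alpha$ & $W_n$ has level one for & $W_n$ at $\tau=1-\alpha/2$ & $\widetilde W_n$ at $\tau=1-\alpha$\\\hline
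0.1 & $0.90\leq\tau<0.95$ & 0.077 & 0.029\\
0.2 & $0.80\leq\tau<0.90$ & 0.112 & 0.014\\
0.3 & $0.70\leq\tau<0.85$ & 0.157 & 0.005\\
0.5 & $0.50\leq\tau<0.75$ & 0.270 & 0.0001\\\hline
\end{tabular}
\end{table}

Such tail indices arise in familiar models. City sizes roughly follow Zipf's law, $\varsigma=1$ (Gabaix, 1999), and several urban counts scale with population with an exponent near $1.2$ (Bettencourt et al., 2007). An exact Poisson model with these values has $\tau=5/6$, and the level tends to one for $1/6\leq\alpha<1/3$. This range contains $0.2$ and $0.3$, the two values with the most stable levels under contamination in the simulations of Basu et al.\ (2018).

These statements are asymptotic, and for small $\alpha$ the rate (\ref{rn}) is very slow. The exponent $\gamma$ is about $0.006$ in the example with $\alpha=0.3$. It equals $1/14$ at $(\alpha,\tau)=(0.5,0.6)$ and $1$ at $(\alpha,\tau)=(1,0.25)$.

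\section{Conclusion and discussions}\label{s6}

Finiteness of $J_\alpha$ may look like a technical condition that studentization would make unnecessary, as it does for the MLE. Under (H) it is necessary for the chi-square calibration of the robust test. The damage is not monotone in the tail index: it is greatest in the intermediate range $1-\alpha\leq\tau<1-\alpha/2$. In that range the observed curvature restores control of the level for the coefficient of the unbounded covariate. It leaves the estimator unchanged and needs no estimate of $\tau$.

Some questions remain open. For $\tau<1-\alpha$ we have ruled out a chi-square limit for $W_n$, but we have not identified its limit law or treated $\widetilde W_n$. We have also not studied the corrected statistic for general hypotheses, designs with several unbounded covariates, or the size of the distortion in finite samples.

\end{document}
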